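# The Price of Asymmetry in First-Order Bilevel Optimization with Multiple Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who optimizes a non-truthful mechanism is the leader of a Stackelberg game whose $N$ followers play a Nash equilibrium. For smooth, strongly monotone follower games, Ho, Niu, Vitercik and Wang find an $\epsilon$-stationary point with $\tilde O(N^2\epsilon^{-2})$ first-order oracle calls, leaving the dependence on the condition number $\kappa$ unspecified. We show that the complexity of this problem is $\Theta(N\kappa^4\epsilon^{-2})$ for every $N\ge2$, with no logarithmic factors. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. Games with a symmetric Jacobian need only $\tilde O(N\kappa^{7/2}\epsilon^{-2})$ calls, so asymmetry provably raises the exponent of $\kappa$, while it does not raise that of $N$. Our algorithm also works from a warm start in non-monotone games with several equilibria.

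## 1 Introduction

Bidders in a non-truthful auction adapt their strategies to its rules. A designer who changes the rules must therefore account for the movement of the equilibrium. Ho, Niu, Vitercik and Wang [1] model this task as bilevel optimization with $N$ followers and solve it using gradients alone. They need $\tilde O(N\epsilon^{-2})$ oracle calls when the Jacobian of the follower game is symmetric. For general strongly monotone games, their main theorem [1, Theorem 5.3] gives $\tilde O(N^2\epsilon^{-2})$.

These bounds do not say whether asymmetric games are really harder. They also hide the condition number $\kappa$, which has a large effect: with a single follower, the complexity is $\tilde\Theta(\kappa^{7/2}\epsilon^{-2})$ [5, 6]. We know of no corresponding characterization for games.

**Main contributions.** **First**, under the assumptions of [1], we give a deterministic algorithm that makes $O(N\kappa^4\epsilon^{-2})$ calls. The full bound (Theorem 5.2) is explicit in every parameter. It falls to $O(N\kappa^2\epsilon^{-2})$ when the Jacobian with respect to the leader's and followers' variables together is well conditioned.

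**Second**, we match this bound up to an absolute constant, against all randomized algorithms (Theorem 5.3). This is the main result. It shows that two followers are already strictly harder than one. Together with Theorem 4.2, it also shows that the complexity grows linearly with the skew part of the Jacobian once that part exceeds a threshold.

**Lastly**, our algorithm does not need monotonicity once it has a warm start. It gives a rate for games whose equilibrium branches merge or disappear (Section 6).

## 2 Related Works

**Stackelberg Games with Multiple Followers:** Wang et al. [2] differentiate through equilibria using second-order information. Niu, Wang and Ziani [3] give a fully first-order method with complexity $O(N^2\epsilon^{-6-\alpha})$ for any $\alpha>0$. They list lower bounds and the removal of strong monotonicity as open directions. The idea of recovering the transposed Jacobian by perturbing each follower's own variable is due to [1], and Lemma 3.4 is a variant of it.

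**Bilevel Optimization:** For one strongly convex follower, Kwon et al. [4] gave a fully first-order method with a non-asymptotic rate. Chen, Ji and Zhang [5] prove the bounds $\Omega(\kappa^{5/2}\epsilon^{-2})$ and $\tilde O(\kappa^{7/2}\epsilon^{-2})$. Zhang et al. [6] match the latter up to logarithms. Our algorithm is an inexact form of Rosen's gradient projection method [7], with Chebyshev iterations for the linear algebra. The $\epsilon^{-2}$ iteration count of gradient descent on a manifold is known [8].

**Lower Bound Techniques:** We use the gated chains and soft projection of Carmon et al. [9]. Inserting a slow quadratic chain between nonconvex links goes back to [10] and is used in [5, 6]. Forcing an algorithm to consult half of the component functions before it advances is an idea from finite-sum lower bounds [11]. Rotation-invariance arguments for adaptive matrix-vector queries appear in [12].

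The closest construction is that of [6]. It uses chains on two scales to keep gradients bounded, penalizes negative coordinates, and passes a nonlinear term to the leader through a scalar lower-level variable. Our instance shares these devices. Its new component is a skew-symmetric star that amplifies the leader's decision by $\kappa$ and takes $\Omega(N\kappa)$ calls to cross. The symmetric chains of [5, 6] take order $\sqrt\kappa$ calls.

## 3 The Stackelberg Game and the Oracle Model

The leader chooses $x\in\mathbb R^{n_0}$ and has cost $f(x,y)$. Follower $i\in[N]$ chooses $y_i\in\mathbb R^{n_i}$ and has a differentiable cost $g_i(x,y)$, where $y=(y_1,\dots,y_N)\in\mathbb R^n$. In an auction, $x$ parametrizes the mechanism, $y_i$ parametrizes a bidding strategy, and $-f$ is the revenue. Write $z=(x,y)$ and

$$V=(\nabla_{y_1}g_1,\dots,\nabla_{y_N}g_N),\qquad J=\partial_yV,\qquad A=[\partial_xV,\ J],\qquad \mathcal M=\{z:V(z)=0\}.$$

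An *oracle call* returns the value and the full gradient of one of $f,g_1,\dots,g_N$ at one point. Algorithms know the constants below, and all bounds are independent of the dimensions.

**Definitions and Assumptions:**

**Assumption 3.1 (Smoothness).** $V$ is $C$-Lipschitz and $A$ is $S$-Lipschitz in operator norm. The function $f$ is $L_f$-Lipschitz and $\nabla f$ is $C_f$-Lipschitz.

**Assumption 3.2 (Strong monotonicity).** $\langle V(x,y')-V(x,y),y'-y\rangle\ge\mu\|y'-y\|^2$ for all $x,y,y'$.

These are the assumptions of [1], without its requirement that $f$ have a Lipschitz Hessian. They give a unique Nash equilibrium $y^*(x)$, which is $\kappa$-Lipschitz in $x$ for $\kappa:=C/\mu$. The leader solves

$$\min_x\ F(x):=f(x,y^*(x)).\tag{P1}$$

We are given $x_0$ with $F(x_0)-\inf F\le\Delta$, and we seek an *$\epsilon$-stationary point*, meaning $\|\nabla F(x)\|\le\epsilon$.

**Definition 3.3 (Regularity and asymmetry).** The game is *$\sigma$-regular* on a set if $\|A(z)^\top v\|\ge\sigma\|v\|$ for all $v$ and all $z$ in that set. It has *asymmetry at most $\Gamma$* if $\|J-J^\top\|\le\Gamma$ on $\mathcal M$. We put

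$$\chi:=C/\sigma,\qquad L:=C_f+SL_f/\sigma,$$

and assume $L>0$.

Under Assumptions 3.1 and 3.2, the values $\sigma=\mu$ and $\Gamma=2C$ are always valid. These two parameters refine the bounds without restricting the problem.

**Hypergradient and first-order information:** Let $r(z,v):=\nabla f(z)-A(z)^\top v$. At $z^*=(x,y^*(x))$ we have $\partial_xV+J\,Dy^*=0$. Hence $\nabla F(x)=[I,\ (Dy^*)^\top]\,r(z^*,v)$ for every $v$, and

$$\|\nabla F(x)\|\le\sqrt2\,\kappa\,\|r(z^*,v)\|.\tag{1}$$

Products with $A$ and $A^\top$ can be obtained from gradients. Let $\iota_iv\in\mathbb R^{n_0+n}$ equal $v_i$ in the block $y_i$ and zero elsewhere.

**Lemma 3.4 (Jacobian products).** Under Assumption 3.1, for every $\delta>0$,

$$\Big\|\frac{V(z+\delta w)-V(z)}\delta-A(z)w\Big\|\le\frac{S\delta}2\|w\|^2,$$

$$\Big\|\sum_{i=1}^N\frac{\nabla g_i(z+\delta\iota_iv)-\nabla g_i(z)}\delta-A(z)^\top v\Big\|\le\frac{S\delta}2\|v\|^2.$$

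*Proof.* The first bound is Taylor's theorem. For the second, differentiate the identity

$$g_i(z+\delta\iota_iv)-g_i(z)=\int_0^\delta\langle V_i(z+t\iota_iv),v_i\rangle\,dt$$

in $z$. The $i$th quotient is then the average of $A_i(z+t\iota_iv)^\top v_i$ over $t\in[0,\delta]$, where $A_i$ is the $i$th block row of $A$. It is within $S\delta\|v_i\|^2/2$ of $A_i(z)^\top v_i$. Sum over $i$. ∎

Each product costs $2N$ calls, however small $\delta$ is. Errors pass through a fixed linear computation with a known amplification factor. So any such computation with $k$ products can be carried out to any prescribed accuracy with $O(Nk)$ calls.

We also use the classical Chebyshev bound. For $0<a\le a'$ and $0<\varrho\le\frac12$, there is a polynomial $P$ with

$$\deg P=O\big(\sqrt{a'/a}\,\log(1/\varrho)\big),\qquad |1-tP(t)|\le\varrho\ \text{ on }[a,a'].\tag{2}$$

## 4 Stackelberg Games with Nearly Symmetric Jacobian

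We begin with the benchmark against which the cost of asymmetry is measured.

**Lemma 4.1.** Let Assumptions 3.1 and 3.2 hold, and suppose $J=J(z)$ satisfies $\|J-J^\top\|\le\Gamma+\mu$. Then $J^{-1}b$ and $J^{-\top}b$ can be computed to error $\varrho\|b\|/\mu$ with $O(N(\sqrt\kappa+\Gamma/\mu)\log(1/\varrho))$ calls.

*Proof.* Let $J_s$ and $J_a$ be the symmetric and skew parts of $J$. Put $G=(J_s-\mu I)^{1/2}$ and

$$\Omega=\begin{bmatrix}J_a&\sqrt\mu\,G\\-\sqrt\mu\,G&0\end{bmatrix}.$$

This matrix is skew, and $\|\Omega\|=O(\Gamma+\sqrt{\mu C})$. Eliminating the second block shows that $J^{-1}b$ is the first block of

$$(\mu I+\Omega)^{-1}(b,0)=(\mu I-\Omega)(\mu^2I-\Omega^2)^{-1}(b,0).$$

Approximate the last inverse by (2) on $[\mu^2,\mu^2+\|\Omega\|^2]$, with accuracy $\varrho/2$. The matrix $G$ never has to be formed, because

$$\Omega(u,Gw)=\big(J_au+\sqrt\mu(J_s-\mu I)w,\ G(-\sqrt\mu\,u)\big).$$

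Thus we store the pair $(u,w)$ and use only products with $J$ and $J^\top$. The same argument applies to $J^\top$. ∎

**Theorem 4.2.** Let Assumptions 3.1 and 3.2 hold with asymmetry at most $\Gamma$. Take $\sigma=\mu$ and $\epsilon\le\kappa L_f$. Then an $\epsilon$-stationary point of (P1) can be found with

$$\tilde O\Big(N\Big(\sqrt\kappa+\frac\Gamma\mu\Big)\frac{\kappa^2L\Delta}{\epsilon^2}+N\kappa^2\Big)\ \text{calls}.$$

*Proof.* The map $\mathcal G(z)=\nabla_xf-(\partial_xV)^\top J^{-\top}\nabla_yf$ is $(1+\kappa)L$-Lipschitz, and $\nabla F(x)=\mathcal G(x,y^*(x))$. So $\nabla F$ is $3\kappa^2L$-Lipschitz. Put $\eta=\epsilon/(12\kappa^2L)$ and $\delta=\kappa\eta/2$, so that $S\delta\le\mu/24$.

We maintain $z_k=(x_k,y_k)$ with $\|y_k-y^*(x_k)\|\le\delta$. To initialize, run

$$y\leftarrow y-(\mu/C^2)V(x_0,y),\tag{3}$$

which contracts the squared distance to $y^*(x_0)$ by the factor $1-\kappa^{-2}$.

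Lemma 4.1 applies at $z_k$, and $\|\mathcal G(z_k)-\nabla F(x_k)\|\le\epsilon/12$. We can therefore compute $\hat g$ within $\epsilon/4$ of $\nabla F(x_k)$. Stop if $\|\hat g\|\le\epsilon/2$. Otherwise the step $x_{k+1}=x_k-\eta\hat g/\|\hat g\|$ lowers $F$ by at least $\eta\epsilon/8$. So there are $O(\kappa^2L\Delta/\epsilon^2)$ steps.

After a step, $\|y_k-y^*(x_{k+1})\|\le3\delta$. For $y$ within $3\delta$ of $y^*(x_{k+1})$ we have $\|J(x_{k+1},y)-J(z_k)\|\le8S\delta\le\mu/3$. Hence the update $y\leftarrow y-J(z_k)^{-1}V(x_{k+1},y)$, computed to error $\|V(x_{k+1},y)\|/(6C)$, halves the distance to $y^*(x_{k+1})$. Two such updates restore the invariant. ∎

## 5 Stackelberg Games with Asymmetric Jacobian

### 5.1 Descent along the equilibrium set

For general games we move $x$ and $y$ together along $\mathcal M$, in steps of fixed length $\ell=\epsilon/(200L)$. One step increases the feasibility error and the multiplier error by only a constant factor. A constant number of rough linear solves therefore repairs both, and this is why no logarithm multiplies the leading term.

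Let $P$ be the polynomial (2) for $[\sigma^2/4,C^2]$ and $\varrho=1/32$. Its degree is $O(\chi)$. With $A=A(z)$, each of the following operations costs $O(N\chi)$ calls:

- $\mathrm{Refine}_z(v)$ returns $v+P(AA^\top)A\,r(z,v)$, to error $\epsilon/(400C)$.
- $\mathrm{Restore}_z(w)$ returns $w-A^\top P(AA^\top)V(w)$, to error $\|V(w)\|/(8C)$.

> **Algorithm 1.** Input: a point $z_0$ and accuracies $\epsilon\le L_f$ and $\xi\le\ell/50$.
>
> 1. Obtain $v_0$ by applying $\mathrm{Refine}_{z_0}$ to $0$ a total of $\lceil\log_{32}(500L_f/\epsilon)\rceil$ times. Set $k=0$.
> 2. Compute $\hat r$ with $\|\hat r-r(z_k,v_k)\|\le\epsilon/200$.
> 3. If $\|\hat r\|\le\epsilon/2$, apply $\mathrm{Restore}_{z_{k-1}}$ to $z_k$ another $\lceil\log_4(\ell/\xi)\rceil$ times (not at all if $k=0$). Return the result $\hat z$, together with $v=v_k$.
> 4. Otherwise, obtain $z_{k+1}$ by applying $\mathrm{Restore}_{z_k}$ twice to $z_k-\ell\hat r/\|\hat r\|$.
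> 5. Set $v_{k+1}=\mathrm{Refine}_{z_{k+1}}(v_k)$, increase $k$, and go to step 2.

**Theorem 5.1 (Descent without monotonicity).** Let Assumption 3.1 hold. Suppose that $\|z_0-\bar z_0\|\le\xi$ for some $\bar z_0\in\mathcal M$ with $f(\bar z_0)-\inf_{\mathcal M}f\le\Delta$, and that the game is $\sigma$-regular on $\{z\in\mathcal M:f(z)\le f(\bar z_0)\}$. Then Algorithm 1 stops after

$$O\Big(N\chi\Big(\frac{L\Delta}{\epsilon^2}+\log\frac{L_f}{L\xi}\Big)\Big)$$

calls. Moreover, there is $\bar z\in\mathcal M$ with

$$\|\hat z-\bar z\|\le\xi,\qquad f(\bar z)\le f(\bar z_0),\qquad\|r(\bar z,v)\|\le\epsilon,\qquad\|v\|\le3L_f/\sigma.$$

*Proof sketch.* If step 4 restored forever, it would converge to a point $\bar z_{k+1}\in\mathcal M$. On $\mathcal M$, the function $f$ agrees with $f-\langle v_k,V\rangle$, whose gradient is close to $\hat r$. So $f(\bar z_k)$ falls by $\epsilon\ell/3$ in each iteration. Appendix A gives the proof. ∎

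**Theorem 5.2 (Upper bound).** Let Assumptions 3.1 and 3.2 hold, let the game be $\sigma$-regular on $\mathcal M$ with $\sigma\ge\mu$, and let $\epsilon\le\kappa L_f$. Put $D_0=\|V(x_0,0)\|/\mu$. A deterministic algorithm finds an $\epsilon$-stationary point of (P1) with

$$O\Big(N\chi\,\frac{\kappa^2L\Delta}{\epsilon^2}+N\kappa^2\log\Big(2+\frac{\kappa^2(L_f+LD_0)}\epsilon\Big)\Big)\ \text{calls}.$$

*Proof.* Put $\epsilon'=\epsilon/(2\kappa)$ and $\xi=\epsilon'/(10^4\kappa L)$. Run (3) from $y=0$ until the distance to $y^*(x_0)$ is guaranteed to be at most $\xi$. Then run Algorithm 1 with accuracies $\epsilon'$ and $\xi$. Theorem 5.1 gives the count.

Let $\hat x$ be the leader's part of $\hat z$, and let $z^*=(\hat x,y^*(\hat x))$. Both $z^*$ and $\bar z$ lie on the graph of $y^*$, so $\|z^*-\bar z\|\le\sqrt2\kappa\xi$. The map $r(\cdot,v)$ is $3L$-Lipschitz. By (1),

$$\|\nabla F(\hat x)\|\le\sqrt2\kappa\,(\epsilon'+3\sqrt2L\kappa\xi)\le\epsilon.\qquad∎$$

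### 5.2 A matching lower bound

**Theorem 5.3 (Lower bound).** There is an absolute constant $c_0\in(0,1)$ with the following property. Let $N\ge2$, $0<\mu\le\sigma$, $140\sigma\le\Gamma\le C$, $L_f,\Delta>0$, and $S,C_f\ge0$ with $L>0$. Put $G_0=\min\{\mu/S,\ L_f/(2C_f)\}$, where division by zero gives $+\infty$. Suppose

$$0<\epsilon\le c_0\,\kappa\sqrt{L\Delta}\,\min\{1,\ LG_0^2/\Delta\}.$$

Then there is a distribution over $N$-follower games such that:

1. Every game in its support satisfies Assumptions 3.1 and 3.2, is $\sigma$-regular everywhere, has asymmetry at most $\Gamma$, and has $y^*(0)=0$ and $F(0)-\inf F\le\Delta$.
2. Every randomized algorithm that makes at most
$$c_0\,N\,\frac\Gamma\sigma\,\frac{\kappa^2L\Delta}{\epsilon^2}$$
calls fails to output an $\epsilon$-stationary point with probability at least $9/10$.

*Proof sketch.* The hyperobjective is a chain of $T\asymp\kappa^2L\Delta/\epsilon^2$ stages. Each stage is a bilinear game on a star with $\lfloor N/2\rfloor$ arms of length about $\Gamma/\sigma$, one arm for each pair of followers. At equilibrium, the centre and the tips of the star all reproduce the leader's variable, amplified by order $\kappa$. The next stage stays invisible until the algorithm has located more than half of the tips, which takes $\Omega(N\Gamma/\sigma)$ calls. Appendix B gives the proof. ∎

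For $\Gamma=C$, this matches the leading term of Theorem 5.2 in every parameter. For $\sigma=\mu$ and $\Gamma\ge\sqrt{\mu C}$, it matches the leading term of Theorem 4.2 up to logarithms.

When $C_f=0$ the function $f$ is linear. So whenever $C_f=O(SL_f/\sigma)$, these matches also hold under the additional Hessian assumption of [1].

**Corollary 5.4.** Let $N\ge2$, $C=S=L_f=C_f=\Delta=1$, $\|V(x_0,0)\|\le1$, $\kappa\ge140$ and $\epsilon\le c_0$. The following statements hold for both deterministic and randomized algorithms, with or without a Lipschitz Hessian for $f$.

| Follower game | Oracle complexity of (P1) |
|---|---|
| Strongly monotone | $\Theta(N\kappa^4\epsilon^{-2})$ |
| Also $\sigma$-regular, with $140\le\chi\le\kappa$ and $\epsilon\le c_0\chi^{3/2}/\kappa$ | $\Theta(N\chi^2\kappa^2\epsilon^{-2})$ |
| Strongly monotone, with $J$ symmetric on $\mathcal M$ | $\tilde O(N\kappa^{7/2}\epsilon^{-2})$ |

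*Proof.* The first row is the case $\chi=\kappa$ of the second. For the upper bounds, apply Theorems 5.2 and 4.2 with $L=1+\chi$. Their additive terms are dominated in the stated range. For the lower bounds, apply Theorem 5.3 with $\Gamma=C$ and $C_f=0$, so that $L=\chi$ and $G_0=1/\kappa$. ∎

## 6 Games with Multiple Equilibria

Auction games can have several equilibria. For this case, [1, Theorem 6.1] tracks one differentiable branch under local strong monotonicity, without giving a rate. Theorem 5.1 gives a rate for the optimistic problem $\min_{z\in\mathcal M}f(z)$, and it does not need such a branch to exist. Its conclusion says that the gradient of $f$ along $\mathcal M$ has norm at most $\epsilon$ at $\bar z$.

For example, take two followers with $g_i=\frac12y_i^2-y_i(x+2\tanh y_{3-i})$. The equilibria are $y_1=y_2=s$ with $x=s-2\tanh s$, and three of them lie over $x=0$. Write $a=2/\cosh^2s$. Two branches merge where $a=1$, and $J$ is singular there. However, $AA^\top$ has eigenvalues $(1-a)^2+2$ and $(1+a)^2$. So Theorem 5.1 applies on all of $\mathcal M$ with $\sigma=1$.

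If each $g_i$ is convex in $y_i$, the points of $\mathcal M$ are exactly the Nash equilibria. Otherwise they are only first-order equilibria. We do not claim that the equilibrium found is stable under the followers' learning dynamics.

## 7 Conclusion

Finding a stationary point of a strongly monotone Stackelberg game takes $\Theta(N\kappa^4\epsilon^{-2})$ first-order calls. Asymmetry costs no extra factor of $N$. It costs at least a factor of $\sqrt\kappa$, up to logarithms. We have not proved that Theorem 4.2 is tight for $\Gamma<\sqrt{\mu C}$, and we have not treated noisy oracles or constrained followers.

# Appendix

## A Proof of Theorem 5.1

Write $A_k=A(z_k)$, and let $Q_k=A_k^\dagger A_k$ be the orthogonal projector onto its row space. Since $\epsilon\le L_f$, we have $S\ell\le\sigma/200$. We prove by induction that there are points $\bar z_k\in\mathcal M$ with

$$\|z_k-\bar z_k\|\le\ell/50,\qquad f(\bar z_k)\le f(\bar z_0)-k\epsilon\ell/3,\tag{4}$$

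$$\|Q_kr(z_k,v_k)\|\le\epsilon/200.\tag{5}$$

**Consequences of the invariants.** By (4), the game is $\sigma$-regular at $\bar z_k$. So $A_k$ has full row rank and $\|A_k^\dagger\|\le2/\sigma$. The singular value decomposition then gives

$$\|Q_k-A_k^\top P(A_kA_k^\top)A_k\|\le1/32.\tag{6}$$

Hence $v'=\mathrm{Refine}_{z_k}(v)$ satisfies

$$\|Q_kr(z_k,v')\|\le\tfrac1{32}\|Q_kr(z_k,v)\|+\epsilon/400.\tag{7}$$

For $k=0$, (4) holds by hypothesis. Iterating (7) gives (5), because $\frac1{500}+\frac{32}{31}\cdot\frac1{400}<\frac1{200}$.

Since $A_k^\top v_k=Q_k\nabla f(z_k)-Q_kr(z_k,v_k)$, (5) implies $\|v_k\|\le3L_f/\sigma$. So $r(\cdot,v_k)$ is $3L$-Lipschitz. For all $w,w'$ in the ball $\mathcal B$ of radius $2\ell$ about $z_k$, it follows that

$$\|r(w,v_k)-\hat r\|\le\epsilon/200+6L\ell=7\epsilon/200,\tag{8}$$

$$\|A_k^\dagger(V(w')-V(w))-Q_k(w'-w)\|\le\frac{4S\ell}\sigma\|w'-w\|\le\frac{\|w'-w\|}{50}.\tag{9}$$

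Now suppose the algorithm does not stop at iteration $k$, so $\|\hat r\|>\epsilon/2$.

**Restoration.** Let $w_0=z_k-\ell\hat r/\|\hat r\|$, $w_{j+1}=\mathrm{Restore}_{z_k}(w_j)$, and $\beta_j=\|A_k^\dagger V(w_j)\|$. By (5), $\|Q_k\hat r\|/\|\hat r\|\le1/50$. Applying (9) to $\bar z_k$ and $w_0$ gives

$$\beta_0\le\frac\ell{50}+\frac\ell{50}+\frac{1.02\,\ell}{50}\le\frac\ell{16}.$$

We have $V(w_j)=A_kA_k^\dagger V(w_j)$, and in particular $\|V(w_j)\|\le C\beta_j$. By (6), the vector $w_j-w_{j+1}$ is therefore within $(\frac1{32}+\frac18)\beta_j\le\beta_j/5$ of $A_k^\dagger V(w_j)$. As long as the iterates lie in $\mathcal B$, (9) gives

$$\beta_{j+1}\le\beta_j/5+1.2\,\beta_j/50\le\beta_j/4.$$

The total distance travelled from $w_0$ is then at most $1.6\beta_0\le\ell/10$, so by induction the iterates never leave $\mathcal B$. They converge to a point $\bar z_{k+1}$ with

$$\|w_j-\bar z_{k+1}\|\le4^{-j}\ell/10.\tag{10}$$

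Since $\beta_j\to0$, this point lies in $\mathcal M$. As $z_{k+1}=w_2$, the first half of (4) holds for $k+1$.

**Descent.** We have $\bar z_{k+1}-\bar z_k=-\ell\hat r/\|\hat r\|+e$ with $\|e\|\le\ell/5$. The function $f-\langle v_k,V\rangle$ has gradient $r(\cdot,v_k)$ and equals $f$ at both endpoints. Integrating along the segment and using (8),

$$f(\bar z_{k+1})-f(\bar z_k)\le-\frac45\ell\|\hat r\|+\frac{7\epsilon}{200}\cdot\frac{6\ell}5\le-\frac{\epsilon\ell}3.$$

This completes (4) for $k+1$.

**Multiplier.** Note that $(I-Q_k)r(z_k,v_k)=(I-Q_k)\nabla f(z_k)$ and

$$Q_{k+1}(I-Q_k)=A_{k+1}^\dagger(A_{k+1}-A_k)(I-Q_k).$$

Therefore

$$\|Q_{k+1}r(z_{k+1},v_k)\|\le6L\ell+\frac\epsilon{200}+\frac{4S\ell}\sigma L_f\le\frac{11\epsilon}{200}.$$

One application of (7) gives (5) for $k+1$.

**Termination.** By (4), at most $600L\Delta/\epsilon^2$ steps are taken, each costing $O(N\chi)$ calls. Steps 1 and 3 add $O(N\chi\log(L_f/(L\xi)))$ calls. When the algorithm stops, take $\bar z=\bar z_k$. Then (8) gives $\|r(\bar z,v_k)\|\le\epsilon$. The bound $\|\hat z-\bar z\|\le\xi$ follows from (10), or from the hypothesis if $k=0$. ∎

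## B Proof of Theorem 5.3

All implied constants in this appendix are absolute. Put

$$K=\lfloor N/2\rfloor,\qquad m=\lfloor\Gamma/(140\sigma)\rfloor\ge1,\qquad c=\Gamma/8.$$

### B.1 A chain with a small Lipschitz constant

The standard chain of length $T$ has Lipschitz constant of order $\sqrt T$, which is too large to preserve strong monotonicity. The chain below has Lipschitz constant $O(T^{1/4})$.

**Lemma B.1.** Let $b\ge2$ be an integer and $T=b^2$. There is a function $H(a,u)$ on $\mathbb R^T\times\mathbb R^{T\times K}$ with the following properties, where $\bar H(a)$ denotes its value at $u_{t,i}=a_t/\sqrt K$.

(a) $H$ is $O(\sqrt b)$-Lipschitz, $\nabla H$ is $O(1)$-Lipschitz, and $H(0)-\inf H\le21T$.

(b) $\|\nabla\bar H(a)\|\ge1$ whenever $a_T<1$. Also, $\langle\nabla\bar H(a),a\rangle\ge-O(T^2)$ for all $a$.

(c) Call $u_{t,i}$ *small* if $\sqrt K|u_{t,i}|\le\frac12$. If $u_{t,i}$ is small, then $\partial H/\partial u_{t,i}=0$. If $t\ge2$, $|a_t|\le\frac12$, and at least $K/2$ of the $u_{t-1,i}$ are small, then $\partial H/\partial a_t=0$.

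*Proof.* Fix smooth nondecreasing functions $\psi:\mathbb R\to[0,1]$ and $\varphi:\mathbb R\to[0,5]$ such that:

- $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\psi'\le3$;
- $\varphi'=1$ on $[-2,1]$, and $\varphi'=0$ outside $[-3,2]$.

Let $\Lambda(s)=\int_0^s(\psi(t)-\psi(t-b))\,dt$. Then $0\le\Lambda\le b$ and $\Lambda'\ge0$. Moreover, $\Lambda'=1$ on $[1,b]$ and $\Lambda'=0$ outside $(\frac12,b+1)$.

Let $D(a)=\big(1+\operatorname{dist}(a,[-1,\infty)^T)^2\big)^{1/2}$. Both $D$ and $\nabla D$ are $1$-Lipschitz, and all partial derivatives of $D$ are nonpositive.

Split $[T]$ into consecutive intervals $I_1,\dots,I_b$ of length $b$, and let $s_k=a_{kb}$ be the last coordinate of $I_k$. Define

$$\gamma_0=1,\qquad\gamma_t=\psi\Big(\frac1K\sum_{i=1}^K\psi(\sqrt Ku_{t,i})\Big),\qquad E_k=\sum_{t\in I_k}\gamma_{t-1}\varphi(a_t),$$

$$\pi_k=\psi(s_k/b),\qquad\omega_k=(1-\pi_k)\prod_{j<k}\pi_j,\qquad\Psi=\sum_{k=1}^b\omega_kE_k,$$

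$$H(a,u)=2D(a)-\Psi-16\sum_{k=1}^b\Lambda(s_k).$$

Part (c) follows directly, since $\gamma_{t-1}=0$ under the hypothesis of its second statement.

*Part (a).* For every $\pi\in[0,1]^b$, the weights $\omega_k$ are nonnegative, sum to at most one, and are affine in each $\pi_j$. Also $0\le E_k\le5b$. So $0\le\Psi\le5b$, and the gap is at most $5b+16b^2\le21T$. With the $E_k$ held fixed, the same facts give

$$|\partial_{\pi_j}\Psi|\le5b,\qquad|\partial_{\pi_i}\partial_{\pi_j}\Psi|\le10b,\qquad\sum_k|\partial_{\pi_j}\omega_k|\le2.\tag{11}$$

First regard $(a,\gamma)$ as the variables. Then $\|\nabla E_k\|=O(\sqrt b)$. The matrix $\nabla^2E_k$ is block diagonal with bounded blocks of size at most two. The first two derivatives of $\pi_k$ in $s_k$ are $O(1/b)$ and $O(1/b^2)$. Hence $\|\nabla\Psi\|=O(\sqrt b)$. The Hessian of $\Psi$ has three kinds of terms:

- $\sum_k\omega_k\nabla^2E_k$ has norm $O(1)$.
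- $\sum_kE_k\nabla^2\omega_k$ is supported on a $b\times b$ block, with entries $O(1/b)$ by (11).
- $\sum_k\nabla\omega_k\nabla E_k^\top$, which appears with its transpose, has $b$ nonzero rows, each of norm $O(1/\sqrt b)$ by (11).

So this Hessian has norm $O(1)$.

Next, the functions $\gamma_t(u)$ depend on disjoint sets of variables and have gradients and Hessians of norm $O(1)$. Also $|\partial_{\gamma_t}\Psi|\le5$. By the chain rule, both bounds on $\Psi$ persist in the variables $(a,u)$. The other two terms of $H$ satisfy the same bounds.

*Part (b).* Consider $\partial\bar H/\partial a_t$. The contributions through $D$ and through the $E_k$ are nonpositive. If $a_t=s_k$, the contribution through $\pi_k$ is at most $5b\cdot3/b=15$, and it vanishes unless $s_k\in[1,b]$. On that interval the ramp $\Lambda$ contributes $-16$. So $\nabla\bar H\le2\nabla D\le0$ coordinatewise.

Suppose $a_T<1$. There are three cases.

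- If some $a_t\le-2$, then $\|\nabla\bar H\|\ge2\|\nabla D\|\ge\sqrt2$.
- If some $s_k\in[1,b]$, the corresponding partial derivative is at most $-1$.
- Otherwise, let $k$ be the first index with $s_k<1$. Then $\omega_k=1$. Let $t$ be the first index in $I_k$ with $a_t<1$. Then $\gamma_{t-1}=1$ and $\varphi'(a_t)=1$, so $\partial\bar H/\partial a_t\le-1$.

Finally, all partial derivatives are nonpositive, and the $t$th one vanishes when $a_t\ge b+1$. Hence $\langle\nabla\bar H,a\rangle\ge-(b+1)\sqrt T\,\|\nabla\bar H\|\ge-O(T^2)$. ∎

### B.2 A skew-symmetric star

Let $q=(q_0,(q_{j,i}))$ and $p=(p_{j,i})$, where $j\in[m]$ and $i\in[K]$. We call $q_0$ the *centre* and the $q_{m,i}$ the *tips*. Let $e_0$ be the unit vector at the centre.

Put $q_{0,i}:=q_0/\sqrt K$, $\theta_0=\theta_m=m^{-1/2}$, and $\theta_j=1$ for $0<j<m$. Define

$$(Bq)_{j,i}=\theta_jq_{j,i}-\theta_{j-1}q_{j-1,i}.$$

For a scalar $x$, define the linear map

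$$V^\star(x,q,p)=\big(2\mu q+cB^\top p-\tfrac C8xe_0,\ \ 2\mu p-cBq\big).$$

**Lemma B.2.** We have $\|B\|\le2$, and the matrix $A^\star$ of $V^\star$ satisfies $3\sigma\|v\|\le\|A^{\star\top}v\|\le\frac C2\|v\|$. There are $\alpha,\beta\ge\kappa/64$ such that the solution of $V^\star=0$ has $q_0=\alpha x$ and $q_{m,i}=\beta x/\sqrt K$ for all $i$.

*Proof.* The map $q\mapsto(q_{j,i})_{0\le j\le m,\,i\in[K]}$ is an isometry and $\theta_j\le1$. So $\|B\|\le2$ and $\|A^\star\|\le C/8+2\mu+2c\le C/2$.

Telescoping from a tip gives

$$p_{j,i}=\sqrt m\,(B^\top p)_{m,i}+\sum_{l=j}^{m-1}(B^\top p)_{l,i}.$$

By Cauchy–Schwarz, $\|p\|^2\le2m^2\|B^\top p\|^2$. Thus $cB$ has full row rank, with singular values at least $c/(\sqrt2m)\ge12\sigma$. Its kernel is spanned by the unit vector $\tau$ with $\tau_{j,i}\propto1/\theta_j$. This vector has

$$\tau_0^2=\frac m{3m-1}\ge\frac13,\qquad\tau_{m,i}=\frac{\tau_0}{\sqrt K}.$$

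In the variables $(q,p)$, the matrix of $V^\star$ is $2\mu I$ plus a skew matrix. The skew matrix has kernel spanned by $(\tau,0)$, and its other singular values are at least $12\sigma$. Decompose $v=s(\tau,0)+v_\perp$ orthogonally, and put $M=\max\{|\langle(e_0,0),v\rangle|,\ \|v_\perp\|\}$. Since $C/8\ge12\sigma$, we have $\|A^{\star\top}v\|\ge12\sigma M$. Also $|s|\tau_0\le2M$, so $\|v\|\le\sqrt{13}M$. This gives the bound $3\sigma$.

Solving $V^\star=0$ gives

$$q=\frac{\kappa x}{16}\Big(I+\frac{c^2}{4\mu^2}B^\top B\Big)^{-1}e_0.$$

The inverse is within $1/37$ of $\tau\tau^\top$ in norm, and the tips are equal by symmetry. Pairing with $e_0$ and with the unit vector that is uniform on the tips gives $\alpha,\beta\ge\frac\kappa{16}(\frac13-\frac1{37})\ge\frac\kappa{64}$. ∎

### B.3 The hard game

Take $T$ copies $(x^{(t)},q^{(t)},p^{(t)})$ of the star, called *stages*. Replace each scalar coordinate by a vector in $\mathbb R^d$, called a *node*, and let $B$ act as $B\otimes I_d$. The dimension $d$ is chosen in Section B.4.

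Let $R$ be a sufficiently large constant times $T^2$. For a scale $\lambda>0$, define

$$Y(q)=\frac1\lambda\Big(\frac{q_0^{(t)}}\alpha,\ \frac{q_{m,i}^{(t)}}\beta\Big)_{t,i},\qquad\rho(Y)=\frac Y{\sqrt{1+\|Y\|^2/(2R^2)}}.$$

Let $[\cdot]_1$ extract the first coordinate of each node. Thus $[\rho(Y)]_1$ is a pair $(a,u)$, with $a$ coming from the centres and $u$ from the tips. Set

$$\mathcal H(Y)=H([\rho(Y)]_1)+\tfrac15\sqrt{R^2+\|Y\|^2/2},\qquad h(q)=c_1\kappa^2\lambda^2\big(\mathcal H(Y(q))-\mathcal H(0)\big).$$

The map $\rho$ is $1$-Lipschitz and has an $O(1/R)$-Lipschitz Jacobian. The linear map $Y$ has norm at most $64/(\kappa\lambda)$. By Lemma B.1(a), we can fix an absolute constant $c_1>0$ such that $\nabla h$ is $1$-Lipschitz. The function $h$ is then $G$-Lipschitz with $G=O(\kappa\lambda\sqrt b)$.

Put $L'=C_f+SL_f/(6\sigma)\in[L/6,L]$, and choose

$$\lambda=\frac{10\epsilon}{c_1L'\kappa^2},\qquad b=\Big\lfloor\frac\kappa\epsilon\sqrt{\frac{c_1L'\Delta}{2100}}\Big\rfloor.$$

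Then $G^2=O\big(\epsilon\sqrt{L\Delta}/(\kappa L^2)\big)$. For small $c_0$, the hypothesis on $\epsilon$ gives

$$b\ge2,\qquad T=b^2=\Theta(\kappa^2L\Delta/\epsilon^2),\qquad G\le G_0.\tag{12}$$

For $i\in[K]$, follower $2i-1$ owns all nodes $q^{(t)}_{j,i}$, and follower $2i$ owns all nodes $p^{(t)}_{j,i}$. Follower 1 also owns the centres, and follower 2 also owns a scalar $\zeta$. With $\Phi_i=c\sum_{t,j}\langle p^{(t)}_{j,i},(Bq^{(t)})_{j,i}\rangle$, the costs are

$$g_{2i-1}=\mu\|y_{2i-1}\|^2+\Phi_i-\mathbf 1_{i=1}\sum_t\Big\langle q_0^{(t)},\ \frac C8x^{(t)}+\frac c{\sqrt{mK}}\sum_{l=2}^Kp^{(t)}_{1,l}\Big\rangle,$$

$$g_{2i}=\mu\sum_{t,j}\|p^{(t)}_{j,i}\|^2-\Phi_i+\mathbf 1_{i=1}\Big(\frac{3\sigma}2\zeta^2-S\zeta h(q)\Big),$$

$$f=\frac{L_f}2\zeta+C_fh(q).$$

If $N$ is odd, the last follower owns a scalar and has cost $\frac{3\sigma}2y_N^2$.

**Lemma B.3.** This game satisfies part 1 of Theorem 5.3. Moreover, write $X=x/\lambda$. If $\|X\|>R$, or if the first coordinate of $X^{(T)}$ is less than $1$, then $\|\nabla F(x)\|>\epsilon$.

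*Proof.* On each stage, $V$ equals $V^\star\otimes I_d$, and $V_\zeta=3\sigma\zeta-Sh(q)$. Without the term $Sh$, the operator is linear, $2\mu$-strongly monotone, $3\sigma$-regular and $C/2$-Lipschitz, with asymmetry at most $4c=\Gamma/2$.

The term $Sh$ changes $A$ by an $S$-Lipschitz matrix of norm at most $SG\le\mu$. So $V$ has all the required properties. Since $C_fG\le L_f/2$, so does $f$. Also $V(0)=0$.

By Lemma B.2, at equilibrium $Y=(X^{(t)},X^{(t)}/\sqrt K)_{t,i}$, so $\|Y\|^2=2\|X\|^2$. Also $\zeta=Sh/(3\sigma)$. Hence $F(x)=c_1L'\kappa^2\lambda^2(\mathcal F(X)-\mathcal F(0))$, where

$$\mathcal F(X)=\bar H([\hat X]_1)+\tfrac15\sqrt{R^2+\|X\|^2},\qquad\hat X=\frac X{\sqrt{1+\|X\|^2/R^2}}.$$

The gap of $F$ is at most $21c_1L'\kappa^2\lambda^2T\le\Delta$. Since $\|\nabla F\|=10\epsilon\|\nabla\mathcal F\|$, it remains to show $\|\nabla\mathcal F\|>1/10$.

If $\|X\|>R$, then $\|\hat X\|\ge R/\sqrt2$. By Lemma B.1(b), the radial derivative of $\mathcal F$ is at least $\frac1{5\sqrt2}-O(T^2/R)>\frac1{10}$.

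If $\|X\|\le R$, the singular values of the Jacobian of $X\mapsto\hat X$ are at least $2^{-3/2}$. In this case the last entry of $[\hat X]_1$ is less than $1$. Lemma B.1(b) gives $\|\nabla\mathcal F\|\ge2^{-3/2}-\frac1{5\sqrt2}>\frac1{10}$. ∎

### B.4 Hiding the chain from randomized algorithms

For each node $\nu$, draw an independent Haar-distributed orthogonal matrix $U_\nu\in\mathbb R^{d\times d}$. The random game evaluates the costs above at the hidden coordinates $\tilde z_\nu=U_\nu^\top z_\nu$. The scalar variables are not rotated. This change of variables is orthogonal within each player's block, so part 1 of the theorem still holds.

By conditioning on the algorithm's random seed, it suffices to treat a deterministic algorithm. Suppose it makes at most $n_{\rm calls}:=\lfloor(T-1)Km/2\rfloor$ calls. By (12), $n_{\rm calls}=\Omega(N(\Gamma/\sigma)\kappa^2L\Delta/\epsilon^2)$. We show that the algorithm fails with probability at least $9/10$.

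**Open and closed nodes.** All nodes start closed, and stage 1 begins before the first call.

- When stage $t$ begins, open $x^{(t)}$, $q_0^{(t)}$, all $p^{(t)}_{1,i}$, and all nodes of earlier stages.
- A call to $g_{2i-1}$ or $g_{2i}$ opens the first closed node, if there is one, on the arm $p_{1,i},q_{1,i},p_{2,i},\dots,p_{m,i},q_{m,i}$ of the current stage.
- As soon as more than $K/2$ tips of the current stage are open, the next stage begins.

Each stage lasts more than $Km/2$ calls. So stage $T$ never begins, and $x^{(T)}$ stays closed.

**Revealing the rotations.** Let $e_1$ be the first basis vector of $\mathbb R^d$. We maintain a subspace $W\subset\mathbb R^d$, initially zero. Put $W_\nu=W$ if $\nu$ is closed, and $W_\nu=W+\operatorname{span}(e_1)$ if $\nu$ is open. Whenever $W_\nu$ grows, we reveal $U_\nu$ on the enlarged space.

Given a query point $z$, and before opening any nodes for that call, go through the nodes in a fixed order. If $z_\nu\notin U_\nu W_\nu$, let $z'$ be the normalized component of $z_\nu$ orthogonal to $U_\nu W_\nu$. Reveal $w=U_\nu^\top z'$ and add it to $W$. After this pass, every $\tilde z_\nu$ has been revealed and lies in $W_\nu$. Treat the algorithm's output in the same way.

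Abort the process if the projection of $e_1$ onto $W$ ever has norm greater than $\eta:=1/(4R\sqrt K)$.

**Lemma B.4.** Until the process aborts, each oracle answer is determined by the data revealed once the nodes for that call have been opened.

*Proof.* The point $\tilde z$ has been revealed. This determines the function value, the derivatives in the scalar variables, and the gradient in hidden coordinates. It suffices to show that block $\nu$ of the hidden gradient lies in $W_\nu$, where $U_\nu$ is known.

Every such block is a linear combination of $e_1$ and blocks of $\tilde z$. This settles the open nodes. Now let $\nu$ be closed after the call.

The quadratic terms contribute multiples of $\tilde z_\nu$, and of $\tilde z_{\nu'}$ for the nodes $\nu'$ that share a bilinear term with $\nu$ in the queried function. Before the call, a bilinear term joins an open node to a closed node only at the frontier of an arm $i$ of the current stage. That term occurs only in $g_{2i-1}$ and $g_{2i}$, and a call to either opens its closed end. So every such $\nu'$ was closed before the call, and these contributions lie in $W$.

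The function $h$ contributes a multiple of $\tilde z_\nu$ and a multiple of $e_1$. The second coefficient is proportional to the partial derivative of $H$ that corresponds to $\nu$. Every centre or tip that was closed before the call has its block in $W$. Its entry in $[\rho(Y)]_1$ therefore has absolute value at most $\eta\sqrt2R\le1/(2\sqrt K)$. In addition, if $\nu$ is a closed centre, then at least $K/2$ tips of the preceding stage were closed before the call. By Lemma B.1(c), the coefficient of $e_1$ is zero. ∎

**The probability of aborting.** By Lemma B.4, every query is determined by earlier revelations. Each revelation is therefore the image, under some $U_\nu$ or $U_\nu^\top$, of a vector determined by the past. By invariance of Haar measure and induction, the matrices $U_\nu$ remain conditionally independent, each uniform among the orthogonal matrices that agree with its revealed restriction.

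It follows that each new vector $w$ is conditionally uniform on the unit sphere of $W_\nu^\perp$. These vectors form an orthonormal basis of $W$. Their number is at most

$$n_*:=(n_{\rm calls}+1)\cdot T(2mK+2),$$

which does not depend on $d$. Each has conditional expectation $\mathbb E\langle w,e_1\rangle^2\le1/(d-n_*-1)$. By Markov's inequality, the process aborts with probability at most

$$\frac{n_*}{\eta^2(d-n_*-1)}.$$

Choose $d$ so that this is at most $1/10$.

Suppose the process does not abort, and let $X$ be the algorithm's output in hidden coordinates, divided by $\lambda$. The node $x^{(T)}$ is closed, so $X^{(T)}\in W$. Either $\|X\|>R$, or the first coordinate of $X^{(T)}$ is at most $\eta R<1$. In both cases, Lemma B.3 shows that the output is not $\epsilon$-stationary. This proves Theorem 5.3. ∎
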